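# Provably Identifying Mixtures of Bradley–Terry Models from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a mixture of $k$ Bradley–Terry models on $n$ items is determined by its pairwise win probabilities. Some mixtures are never determined, so the question concerns generic parameters. Earlier work answers it for two components on at least five items. We settle it for every $k\ge2$: a generic mixture with unknown weights is identifiable if and only if $n\ge2k+1$. We also treat incomplete comparison graphs. With known weights, any graph containing $k$ edge-disjoint Hamilton cycles suffices. With unknown weights and $n\ge3k$, a fixed list of $kn+2k-2$ pairs suffices, while $kn-1$ pairs are necessary. For fixed $k$, a random comparison graph becomes sufficient at the connectivity threshold. The results for incomplete graphs adapt a method for learning multi-head attention. The probability that one item loses to another is a rational function of its strengths, and the poles of this function isolate the components. The exact threshold follows from a second-order analysis at a component with $2k$ identical items and one perturbed item.

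## 1 Introduction

The Bradley–Terry model is the standard model for pairwise preferences (Bradley and Terry 1952). A population with several types of respondents is described by a mixture of such models. If each respondent makes one comparison, the data reveal only the population's win probabilities. Zhang et al. (2022) show that these probabilities determine a generic mixture of two components on at least five items. To our knowledge, no such result is known for three or more components. Even with access to larger choice sets, Tang (2020) lists unknown weights and more than two components as open problems. We ask how many items, and which pairs, identify $k$ components.

Our starting point is the attention learner of Kim and Kim (2026). Repeating a token $m$ times turns the output of an attention layer into
$$\sum_h\frac{c_hr_h}{m+r_h}.$$
They separate the heads at the poles of this function and then match the resulting unordered sets across queries. The same expression occurs in a Bradley–Terry mixture. An item with strength $z_h$ in component $h$ loses to item $j$ with probability
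$$\sum_h\frac{w_ha_{hj}}{z_h+a_{hj}}.$$

The difficulty is that a learner cannot choose $z$, and so observes this function at a single point. We vary $z$ in the proof instead. If identifiability fails on an open set of parameters, then under a rank condition one fixed competing mixture must imitate the true one for an open set of values of $z$. The imitation extends to complex $z$. Placing $k-1$ coordinates at poles forces the competitor to do the same, which leaves one component on each side. Rational interpolation shows that these two components agree on any chosen triple of items. Overlapping triples then give a common labeling.

**Contributions.** For every $k\ge2$, we prove the following results.

1. **Identification on sparse comparison graphs.** For every known weight vector, $k$ edge-disjoint Hamilton cycles determine generic strengths (Theorem 5.1). With unknown weights and $n\ge3k$, a design with $kn+2k-2$ pairs determines all $kn-1$ parameters (Theorem 5.3). The threshold for a random comparison graph is $p=(\ln n)/n$ (Corollary 5.4).

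2. **The exact number of items.** A generic mixture with unknown weights is identifiable from all pairs if and only if $n\ge2k+1$. In that range, a nonadaptive procedure recovers it by solving $n-2k$ polynomial systems whose sizes depend only on $k$ (Theorem 5.6).

3. **Stability under approximate probabilities.** On a compact parameter set, errors of size $\tau$ in the probabilities cause parameter errors of size $O(\tau)$, with a model-dependent constant (Corollary 5.7).

Appendix A proves a lemma on generic fibers. Appendix B treats the boundary case $n=2k+1$.

## 2 Related Work

**Mixtures of Choice Models.** Oh and Shah (2014) learn mixtures when each respondent supplies several comparisons. Chierichetti, Kumar, and Tomkins (2018) recover a uniform mixture of two multinomial logits from pairs and triples, and show that pairs alone can fail. Tang (2020) treats two components with arbitrary known weights. Zhao, Piech, and Xia (2016) prove generic identifiability from full rankings. These results use more information than pairwise win probabilities. The closest result is that of Zhang et al. (2022), whose proof for two components uses a computer algebra calculation. Fang et al. (2026) survey the area.

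**Separating Components by Poles.** We take from Kim and Kim (2026) the plan of decoding locally at poles and then matching unordered outputs. Their learner chooses the multiplicity of a token and evaluates the rational function directly. Our learner has no such control. Their input with one perturbed token and $2H$ identical tokens also suggests the configuration in Lemma B.2.

**Secant Varieties and Rigidity.** Deducing uniqueness from isolated points of tangency is due to Chiantini and Ciliberto (2002, 2006). Appendix B.3 proves the version we need. Our contribution there is to verify its hypothesis for every $k$. The general criterion of Massarenti and Mella (2024) requires local identifiability for $k+1$ components, which here needs $n\ge2k+3$. Computing ranks at degenerate points follows the tropical approach of Draisma (2008). Stresses certify global rigidity in Connelly (2005), and our vertex-deletion argument parallels Tanigawa (2015).

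Table 1 lists the most closely related guarantees.

| Result | Observations | Components | Guarantee |
|---|---|---|---|
| Chierichetti et al. (2018) | Pairs and triples | $k=2$, uniform weights | All strengths, $n\ge3$ |
| Zhao et al. (2016) | Full rankings | $k\le\lfloor(n-2)/2\rfloor!$ | Generic, $n\ge6$ |
| Zhang et al. (2022) | Pairs | $k=2$ | Generic, $n\ge5$ |
| This paper | Pairs | Every $k\ge2$ | Generic if and only if $n\ge2k+1$ |
| This paper | $kn+2k-2$ pairs | Every $k\ge2$ | Generic, $n\ge3k$ |

*Table 1: Identifiability of mixtures under different observations.*

## 3 Definitions

### 3.1 Notation

Throughout, $k\ge2$ and $n\ge2$. We write $[n]=\{1,\dots,n\}$, and $\widehat{\mathbb C}$ denotes the Riemann sphere.

For a semialgebraic subset of $\mathbb R^D$, the following are equivalent: it has empty interior, it has measure zero, it has dimension less than $D$, and it lies in the zero set of a nonzero polynomial. We call such a set *thin*. A property is *generic* if it holds outside a thin set.

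We use these standard facts (Bochnak, Coste, and Roy 1998; Mumford 1976).

- Sets defined by first-order formulas over the reals are semialgebraic.
- Semialgebraic maps do not increase dimension, and they preserve it when their fibers are finite.
- A semialgebraic family of nonempty sets has a semialgebraic selection. On an open domain, the selection is $C^1$ outside a thin set.
- Over $\mathbb C$, the image of a constructible set under a regular map is constructible. The Euclidean and Zariski closures of a constructible set coincide.

### 3.2 Bradley–Terry Mixture Model

A mixture $M=((w_h,a_h))_{h\in[k]}$ consists of weights $w_h>0$ with sum one and strength vectors $a_h\in\mathbb R_{>0}^n$. Item $i$ beats item $j$ with probability
$$P_{ij}(M)=\sum_{h=1}^kw_h\frac{a_{hi}}{a_{hi}+a_{hj}}.$$
Each $a_h$ matters only up to scale, so we give one reference item strength one in every component. The parameter space is then an open subset of $\mathbb R^{kn-1}$. The choice of reference item does not affect which properties are generic.

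A second mixture is always written $M'=((w'_h,b_h))_{h\in[k]}$. We write $M'\simeq M$ if some permutation $\sigma$ satisfies $w'_{\sigma(h)}=w_h$ and $b_{\sigma(h)}\propto a_h$ for all $h$. The restriction $M|_S$ keeps the weights and the strengths of the items in $S$.

A mixture on $r\ge k+1$ items, numbered $1,\dots,r$, is *separated* if the following conditions hold.

- **(S1)** $a_{hj}\ne a_{hl}$ for all $h$ and all $j\ne l$.
- **(S2)** $a_{hj}/a_{hl}\ne a_{gj}/a_{gl}$ for all $h\ne g$ and $j\ne l$.
- **(S3)** $s_\sigma\ne s_{\rm id}$ for every permutation $\sigma\ne{\rm id}$ of $[k]$, where
$$s_\sigma=\sum_{h=1}^k\frac{w_ha_{h,k+1}}{a_{h,k+1}-a_{h,\sigma(h)}}.$$

For every fixed $w$, these conditions hold for generic strengths. For (S3), if $\sigma(h)\ne h$, then $s_{\rm id}$ has a pole along $a_{h,k+1}=a_{hh}$ and $s_\sigma$ does not.

### 3.3 Problem Statement

**Observations.** A *comparison graph* is a simple graph $G$ on the items. The learner observes $F_G(M)=(P_{ij}(M))_{ij\in E(G),\,i<j}$.

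**Recovery objective.** The mixture $M$ is *identifiable on $G$* if $F_G(M')=F_G(M)$ implies $M'\simeq M$. The competitor $M'$ is arbitrary. Its components may coincide, so competitors with fewer components are included. With *known weights*, both mixtures have the same fixed vector $w$, and genericity refers to the strengths alone.

An exceptional set is unavoidable. An equal mixture of $(a_i)_i$ and $(1/a_i)_i$ has $P_{ij}=1/2$ for every choice of $a$.

**Local identification.** We call $G$ *locally identifying* if the differential $dF_G$ is injective at some point, and hence at generic points. With known weights, this property does not depend on $w$, which only rescales columns of the Jacobian.

**Lemma 3.1 (Generic fibers).** *Let $G$ be locally identifying, with known or unknown weights, and let $Z$ be a thin subset of the corresponding parameter space. For generic $M$, the fiber $F_G^{-1}(F_G(M))$ is finite and disjoint from $Z$.*

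The proof is in Appendix A.

## 4 Recovery from a Probe Item

### 4.1 Local Decoding at the Poles

Let $M$ be a mixture on $[r]$. Add a *probe* item with strength $z_h$ in component $h$. Its probabilities of losing to the other items form the vector $R_M(z)$, where
$$R_M(z)_j=\sum_{h=1}^k\frac{w_ha_{hj}}{z_h+a_{hj}},\qquad j\in[r].\tag{1}$$
We regard $R_M$ as a map on
$$\mathcal D_M=\{z\in\mathbb C^k:z_h\ne-a_{hj}\text{ for all }h,j\}.$$
A single summand of (1) traces a curve. Three coordinates of this curve determine its parameters, even after a translation and a change of variable.

**Lemma 4.1 (Rational interpolation).** *Let $w,w'>0$ and $d_1,d_2,d_3\in\mathbb C$. Let $a,b\in\mathbb R^3_{>0}$, where $a$ has distinct entries. Suppose that for infinitely many $x\in\mathbb C$ there is $x'\in\widehat{\mathbb C}$ with*
$$\frac{wa_l}{x+a_l}+d_l=\frac{w'b_l}{x'+b_l},\qquad l=1,2,3.\tag{2}$$
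*Then $w'=w$ and $b\propto a$.*

*Proof.* The first equation gives $x'=\mu(x)$ for a fixed Möbius map
$$\mu(x)=\frac{\alpha x+\beta}{\gamma x+\delta},\qquad\alpha\delta-\beta\gamma\ne0.$$
After this substitution, each equation compares two rational functions that agree at infinitely many points. It therefore holds identically.

Comparing poles gives $\mu(-a_l)=-b_l$. Comparing residues gives $wa_l=w'b_l/\mu'(-a_l)$. Thus $wx\mu'(x)=w'\mu(x)$ at the three points $x=-a_l$, or equivalently
$$w(\alpha\delta-\beta\gamma)x=w'(\alpha x+\beta)(\gamma x+\delta).$$
Both sides have degree at most two, so they are equal as polynomials. Hence $\alpha\gamma=\beta\delta=0$.

Since $\mu$ is invertible, either $\alpha=\delta=0$ or $\beta=\gamma=0$. The first case gives $w'=-w$, contrary to positivity. The second gives $w'=w$ and $b_l=(\alpha/\delta)a_l$. ∎

We now use the poles of (1) to isolate one summand.

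**Lemma 4.2 (Local decoding).** *Let $M$ and $M'$ be separated mixtures on $r\ge k+2$ items. Suppose that*
$$R_M(O)\subseteq R_{M'}(\mathbb R^k_{>0})\quad\text{for some nonempty open }O\subseteq\mathbb R^k_{>0}.\tag{3}$$
*For every triple $L\subseteq[r]$ and every $h\in[k]$, there is $f\in[k]$ with $w'_f=w_h$ and $b_f|_L\propto a_h|_L$.*

*Proof.* Let $Y$ be the closure of $R_{M'}(\mathcal D_{M'})$, which is the same in the Euclidean and Zariski topologies. If a polynomial vanishes on $Y$, its composition with $R_M$ vanishes on $O$, and hence identically. Therefore $R_M(\mathcal D_M)\subseteq Y$.

Since $r-3\ge k-1$, we can choose distinct items $j_g\notin L$ for the indices $g\ne h$. Fix a complex number $x\notin\{-a_{hj}:j\in[r]\}$. Take $z^{(\nu)}\in\mathcal D_M$ with
$$z^{(\nu)}_h=x,\qquad z^{(\nu)}_g\to-a_{g,j_g}\quad(g\ne h).$$
By (S1), exactly one summand diverges in coordinate $j_g$, so that coordinate tends to infinity. Each coordinate $l\in L$ tends to $w_ha_{hl}/(x+a_{hl})+c_l$, where $c_l$ does not depend on $x$.

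Choose $y^{(\nu)}\in\mathcal D_{M'}$ with $R_{M'}(y^{(\nu)})-R_M(z^{(\nu)})\to0$. Pass to a subsequence converging to some $y\in\widehat{\mathbb C}^k$. Coordinate $j_g$ can diverge only if $y_{\iota(g)}=-b_{\iota(g),j_g}$ for some index $\iota(g)$. Condition (S1) for $M'$ makes $\iota$ injective. Let $f$ be the one index outside its image.

In a coordinate $l\in L$, the summands indexed by the image of $\iota$ have a finite total limit $c'_l$, determined by $\iota$. The remaining summand must then also have a finite limit, and
$$\frac{w_ha_{hl}}{x+a_{hl}}+c_l=\frac{w'_fb_{fl}}{y_f+b_{fl}}+c'_l,\qquad l\in L.$$
There are finitely many injections $\iota$, so one of them occurs for infinitely many $x$. Lemma 4.1 applies. ∎

The poles also determine the strengths of the probe.

**Lemma 4.3 (Recovery of the probe).** *Let $M$ be separated on $r\ge k+1$ items. For generic $z\in\mathbb R^k_{>0}$, the differential of $R_M$ at $z$ is injective, and $z$ is the only point of $\mathcal D_M$ with image $R_M(z)$.*

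*Proof.* Let $z^*=(-a_{11},\dots,-a_{kk})$. By (S1), for $j\in[k]$ the function $1/R_M(z)_j$ extends holomorphically to $z^*$, with differential $dz_j/(w_ja_{jj})$ there. These $k$ functions are therefore coordinates on a neighborhood $U$ of $z^*$. It follows that $R_M$ is injective on $U\cap\mathcal D_M$ and that a maximal minor of its Jacobian is a nonzero rational function.

We claim that if $z\in\mathcal D_M$ is close enough to $z^*$, every preimage of $R_M(z)$ lies in $U$. Otherwise, there are $z^{(\nu)}\to z^*$ and $y^{(\nu)}\notin U$ with equal images, and we may assume $y^{(\nu)}\to y\in\widehat{\mathbb C}^k$. The first $k$ coordinates of the images diverge. By (S1), this forces $y_h=-a_{h,\sigma(h)}$ for some permutation $\sigma$ of $[k]$. The limit of coordinate $k+1$ gives $s_\sigma=s_{\rm id}$. By (S3), $y=z^*$, a contradiction.

The set of $z\in\mathcal D_M$ whose image has a second preimage is constructible and misses a nonempty open set. Its Zariski closure is therefore proper, and so its real points form a thin set. ∎

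### 4.2 Component Matching Across Triples

Lemma 4.2 identifies the components on each triple only as an unordered set. Shared pairs align these sets.

**Lemma 4.4 (Consistent labeling).** *Under the hypotheses of Lemma 4.2, $M'\simeq M$.*

*Proof.* For a triple $L$, let $\sigma_L(h)$ be an index supplied by Lemma 4.2. Condition (S2) for $M$ makes $\sigma_L$ injective, so it is a permutation.

Suppose that $L$ and $L'$ share a pair $\{j,l\}$. Both $\sigma_L(h)$ and $\sigma_{L'}(h)$ are indices $f$ with $b_{fj}/b_{fl}=a_{hj}/a_{hl}$. Condition (S2) for $M'$ makes them equal. Any two triples are joined by a sequence in which consecutive triples share a pair. Hence one permutation matches all weights and all strength ratios. ∎

We next obtain (3) from a failure of generic identifiability. Write $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$.

**Proposition 4.5 (Recovery of a neighborhood).** *Suppose that $v$ has degree at least $k+2$ in $G$ and that $G-v$ is locally identifying. Then, for generic $M$,*
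$$F_G(M')=F_G(M)\quad\Longrightarrow\quad M'|_{N[v]}\simeq M|_{N[v]}.$$
*The statement holds both with unknown weights and with any known weights.*

*Proof.* Choose the reference item in $N=N(v)$. Write $M=(M_0,z)$, where $z$ lists the strengths of $v$ and $M_0$ is the mixture on the other items. The set where the implication fails is semialgebraic. Suppose that it contains a nonempty open product $O_1\times O_2$.

By Lemma 3.1, choose $M_0\in O_1$ whose fiber under $F_{G-v}$ is finite and consists of mixtures that are separated on $N$. For each $z\in O_2$, the failure has a witness $(M'_0,z')$ with $M'_0$ in this fiber. Thus finitely many semialgebraic sets cover $O_2$, one for each $M'_0$. One of them contains a nonempty open set $O$.

For this fixed $M'_0$, condition (3) holds for $M_0|_N$ and $M'_0|_N$. By Lemma 4.4, we may relabel $M'_0$ so that these restrictions are equal. Each witness then has $z'\ne z$ and $R_{M_0|_N}(z')=R_{M_0|_N}(z)$. Since this occurs for every $z\in O$, it contradicts Lemma 4.3. ∎

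## 5 Recovery Guarantees and Extensions

### 5.1 Known Weights

We check local identification in coordinates attached to an ordering $v_1,\dots,v_r$ of the items. For one component, put $x_s=a_{v_{s+1}}/a_{v_s}$. For $s<t$, item $v_t$ beats $v_s$ in that component with probability
$$\frac{x_s\cdots x_{t-1}}{1+x_s\cdots x_{t-1}}.\tag{4}$$
This expression is smooth at $x=0$. There, the derivative with respect to $x_s$ equals one for the pair $\{v_s,v_{s+1}\}$ and zero for every other pair.

Suppose that a graph has $k$ edge-disjoint Hamilton paths, and use the $h$-th path to order component $h$. At $x=0$, the Jacobian rows indexed by the path edges form a diagonal matrix with entries $\pm w_h$. This minor remains nonzero for small positive $x$. Hence:

> **(H)** A graph with $k$ edge-disjoint Hamilton paths is locally identifying with known weights.

**Theorem 5.1 (Known weights).** *Let $G$ contain $k$ edge-disjoint Hamilton cycles. For every known weight vector, a generic mixture is identifiable on $G$.*

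*Proof.* Every item $v$ has degree at least $2k\ge k+2$, and (H) applies to $G-v$. Let $M$ be generic, and suppose that $F_G(M')=F_G(M)$. Proposition 4.5 gives a permutation $\sigma_v$ matching the two mixtures on $N[v]$.

For an edge $uv$, the ratios $a_{hu}/a_{hv}$ are distinct by (S2). Both $\sigma_u$ and $\sigma_v$ match them to the ratios $b_{fu}/b_{fv}$, so $\sigma_u=\sigma_v$. Since $G$ is connected, one permutation matches the weights and the ratios along all edges. Thus $M'\simeq M$. ∎

### 5.2 Unknown Weights and the Number of Pairs

Let $\kappa(G)$ be the generic dimension of $\ker dF_G$ with unknown weights. If $G$ is locally identifying with known weights, then at a generic point a kernel vector is determined by its weight coordinates. Hence $\kappa(G)\le k-1$. Each additional probe removes at least one of these dimensions.

**Lemma 5.2 (Adding a probe).** *Let $G$ be locally identifying with known weights. Form $G^+$ by adding an item with at least $k+2$ neighbors. Then $G^+$ is locally identifying with known weights, and*
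$$\kappa(G^+)\le\max\{\kappa(G)-1,0\}.$$

*Proof.* Let $N$ be the set of neighbors, and choose the reference item in $N$. Then $F_{G^+}(M,z)=(F_G(M),R_{M|_N}(z))$. Fix a generic point $(M_0,z_0)$. Both $F_G$ and $F_{G^+}$ have constant rank nearby, and $M_0|_N$ is separated.

By Lemma 4.3, the differential in $z$ is injective. Thus $\ker dF_{G^+}$ projects injectively into $\ker dF_G$, with known or unknown weights. This proves the first claim and gives $\kappa(G^+)\le\kappa(G)$.

Suppose that both dimensions equal $d$. We show that $d=0$. Near $M_0$, the fiber of $F_G$ is a $d$-dimensional manifold $A$. Define
$$\Psi(M',z)=R_{M'|_N}(z),\qquad M'\in A.$$
The kernel of $d\Psi$ equals that of $dF_{G^+}$, so $\Psi$ has constant rank $k$ near $(M_0,z_0)$. Its local image is a $k$-dimensional manifold, and the $z$ directions span the tangent space of that manifold. By the implicit function theorem, the equation
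$$\Psi(M',z')=\Psi(M_0,z)$$
has a positive solution $z'$ for every $(M',z)$ near $(M_0,z_0)$.

Thus (3) holds for $M_0|_N$ and $M'|_N$ whenever $M'\in A$ is near $M_0$. These restrictions are separated, because separation is an open condition. By Lemma 4.4, the weights of $M'$ are a permutation of those of $M_0$, so the weights are locally constant on $A$. Every tangent vector to $A$ therefore lies in the kernel for known weights, which is zero. Hence $d=0$. ∎

**Theorem 5.3 (Unknown weights).** *Suppose that deleting $k-1$ items from $G$ leaves a graph $C$ with $k$ edge-disjoint Hamilton cycles. Suppose also that, for some item $v$ of $C$, each deleted item has at least $k+2$ neighbors in $C-v$. Then a generic mixture with unknown weights is identifiable on $G$.*

*For every $n\ge3k$, some such graph has $kn+2k-2$ edges. On a graph with fewer than $kn-1$ edges, a generic mixture is not identifiable.*

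*Proof.* By (H), $C-v$ is locally identifying with known weights. Add the $k-1$ deleted items one at a time. Lemma 5.2 gives $\kappa(G-v)=0$. Proposition 4.5, applied at $v$, then shows that the weights of a generic mixture are determined up to permutation.

Consider the mixtures whose restriction to $C$ is not identifiable when their own weights are known. They form a semialgebraic set, which is thin by Theorem 5.1 and Fubini's theorem. Hence a generic mixture is determined on $C$. Lemma 4.3 determines the strengths of each deleted item.

If $n\ge3k$, then $m=n-k+1\ge2k+1$. By Walecki's theorem, $K_m$ contains $\lfloor(m-1)/2\rfloor\ge k$ edge-disjoint Hamilton cycles (see Alspach 2008). Keep $k$ of them, and give each remaining item exactly $k+2$ neighbors in $C-v$. The number of edges is
$$k(n-k+1)+(k-1)(k+2)=kn+2k-2.$$

With fewer than $kn-1$ edges, $dF_G$ is nowhere injective. By the constant rank theorem, the fiber through a generic mixture has positive dimension. ∎

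**Corollary 5.4 (Random comparison graphs).** *Fix $k$ and $\epsilon\in(0,1)$, and include each pair independently with probability $p$. With probability tending to one, a generic mixture with unknown weights is identifiable if $p\ge(1+\epsilon)(\ln n)/n$, and no mixture is identifiable if $p\le(1-\epsilon)(\ln n)/n$.*

*Proof.* Bollobás and Frieze (1985) show that, for fixed $k$, the random graph process has $k$ edge-disjoint Hamilton cycles as soon as its minimum degree reaches $2k$, with probability tending to one.

In the first range, delete $k-1$ fixed items. With probability tending to one, the remaining graph has minimum degree at least $2k$ and contains these cycles, and each deleted item has at least $k+3$ neighbors in it. Theorem 5.3 applies. In the second range, there is an isolated item with probability tending to one. ∎

### 5.3 The Exact Threshold and Query Complexity

Theorem 5.3 covers complete graphs with $n\ge3k$. At $n=2k+1$, there is only one more probability than there are parameters. This single extra probability is enough.

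**Proposition 5.5 (Boundary case).** *A generic mixture with unknown weights is identifiable on $K_{2k+1}$.*

The proof is in Appendix B. Together with Lemma 4.3, it gives the following procedure.

**Algorithm 1: Exact recovery from pairwise probabilities**

1. Query $P_{ij}$ for $i<j\le2k+1$. Query $P_{jv}$ for $j\le k+1$ and $v>2k+1$.
2. Find a mixture $M_0$ on $[2k+1]$ that reproduces the first group of probabilities.
3. For each $v>2k+1$, find $z\in\mathbb R^k_{>0}$ with $R_{M_0|_{[k+1]}}(z)=(P_{jv})_{j\le k+1}$, and set $a_{hv}=z_h$.
4. Return the resulting mixture.

**Theorem 5.6 (Exact threshold).** *Let $k\ge2$ and $n\ge2$. A generic mixture of $k$ Bradley–Terry models with unknown weights is identifiable from all pairwise probabilities if and only if*
$$n\ge2k+1.$$
*In that range, Algorithm 1 recovers it from $(k+1)n-2k-1$ nonadaptive queries. If $n\le2k$, a generic mixture shares its probabilities with a continuum of other mixtures.*

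*Proof.* Let $n\ge2k+1$. For a generic target, Proposition 5.5 shows that Step 2 returns its restriction up to relabeling. Lemma 4.3 shows that each system in Step 3 has a unique solution. The number of queries is
$$k(2k+1)+(k+1)(n-2k-1)=(k+1)n-2k-1.$$

If $2\le n\le2k$, then
$$kn-1-\binom n2=\frac{n(2k+1-n)}2-1\ge k-1>0.$$
The constant rank theorem gives fibers of positive dimension through generic mixtures. ∎

**Offline computation.** Algorithm 1 solves $n-2k$ systems of polynomial equations and inequalities, each of a size depending only on $k$. If solving such a system exactly is treated as a primitive operation, the work is linear in $n$ for fixed $k$.

### 5.4 Recovery from Approximate Probabilities

Let $\operatorname{dist}(M',M)$ be the Euclidean distance from $M'$ to the nearest relabeling of $M$.

**Corollary 5.7 (Stability).** *Suppose that generic mixtures are identifiable on $G$. Let $M$ be generic, and let $\mathcal K$ be a compact subset of the parameter space containing $M$. There is a finite constant $C_{\rm stab}$, depending on $M$, $G$ and $\mathcal K$, with the following property. If $\|\widetilde P-F_G(M)\|_\infty\le\tau$ and $\widehat M$ minimizes $\|F_G(\cdot)-\widetilde P\|_\infty$ over $\mathcal K$, then*
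$$\operatorname{dist}(\widehat M,M)\le C_{\rm stab}\tau.$$

*Proof.* The differential is injective at generic points, since otherwise generic fibers would have positive dimension. Hence, for some $c>0$,
$$\|F_G(M')-F_G(M)\|_\infty\ge c\operatorname{dist}(M',M)$$
in a neighborhood of each relabeling of $M$. On the rest of $\mathcal K$, the left side is bounded away from zero by identifiability and compactness. After decreasing $c$, the inequality holds throughout $\mathcal K$. Its left side is at most $2\tau$ at $\widehat M$. ∎

## 6 Conclusion

Pairwise win probabilities determine a generic mixture of $k\ge2$ Bradley–Terry models, including its weights, exactly when there are at least $2k+1$ items. For $n\ge3k$, the number of pairs needed exceeds the number of parameters by at most $2k-1$. The results for sparse graphs follow by isolating components at the poles of a probe item's response and matching them across overlapping sets of items.

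We do not obtain a running time polynomial in $k$ or a uniform stability constant. With known weights, counting requires $n\ge2k$ and Theorem 5.1 covers $n\ge2k+1$. We leave the case $n=2k$ of that variant undecided.

# Supplementary Material

## A Generic Fibers

*Proof of Lemma 3.1.* Let $D$ be the dimension of the parameter space. Enlarge $Z$ to a closed thin set containing every point where $dF_G$ is not injective. Outside $Z$, the map is an immersion. Its fibers there are discrete and semialgebraic, hence finite.

Since $\dim F_G(Z)<D$, the set $F_G^{-1}(F_G(Z))\setminus Z$ also has dimension less than $D$. Thus $F_G^{-1}(F_G(Z))$ is thin. The fiber through any point outside this set avoids $Z$ and is finite. ∎

## B Identifiability on $2k+1$ Items

Let $n=2k+1$. Write $a_i=e^{2\theta_i}$, where $\theta\in\mathbb R^n/\mathbb R\mathbf1$, and define the skew-symmetric matrix
$$T(\theta)_{ij}=\tanh(\theta_i-\theta_j)=\frac{a_i-a_j}{a_i+a_j}.$$
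The map $T$ is injective. Writing $\theta^h$ for component $h$, the observations are equivalent to
$$F(M)=\sum_{h=1}^kw_hT(\theta^h),$$
whose entries are $2P_{ij}-1$. The space of skew-symmetric matrices has dimension $\binom n2=kn$. On this space, put $\langle\omega,Y\rangle=\sum_{i<j}\omega_{ij}Y_{ij}$.

A *stress* for $\boldsymbol\theta=(\theta^1,\dots,\theta^k)$ is an affine function $\ell(Y)=\langle\omega,Y\rangle-c$ such that $\ell\circ T$ and its gradient vanish at every $\theta^h$. These are $kn$ homogeneous linear conditions on the $kn+1$ unknowns $(\omega,c)$. Define
$$E(\theta)=\operatorname{im}dT(\theta),\qquad V=\operatorname{span}\{T(\theta^h)-T(\theta^k):h<k\}.$$
Then
$$\operatorname{im}dF=V+E(\theta^1)+\dots+E(\theta^k).\tag{5}$$
The stresses are exactly the affine functions vanishing on $F(M)+\operatorname{im}dF$. Thus they form a one-dimensional space exactly when $dF$ is injective. In that case, the sum in (5) is direct, $\dim V=k-1$, and $\dim E(\theta^h)=n-1$.

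### B.1 A Component with Identical Items

**Lemma B.1 (Uniqueness of the stress).** *If $\theta^k=0$ and $\theta^1,\dots,\theta^{k-1}$ are generic, the stresses form a one-dimensional space.*

*Proof.* Label the items by $\mathbb Z_{2k}\cup\{\infty\}$. For $h\in[k]$, consider Walecki's ordering
$$\infty,\ h,\ h+1,\ h-1,\ h+2,\ h-2,\ \dots,\ h+k.\tag{6}$$
Close it to a Hamilton cycle $Z_h$. The edges of $Z_h$ are $\{\infty,h\}$, $\{\infty,h+k\}$, and all pairs of distinct residues with sum $2h$ or $2h+1$. Hence $Z_1,\dots,Z_k$ partition the edges of $K_n$.

For $i\ne j$, let $\psi_h(i,j)=1$ if $i$ precedes $j$ in (6), and let it be $-1$ otherwise. The residues appear in decreasing order of $\cos(\pi(i-h-\frac14)/k)$. For integer representatives $i,j$, it follows that
$$\psi_h(i,j)=\operatorname{sign}\left[\sin\frac{\pi(i+j-2h-\frac12)}{2k}\ \sin\frac{\pi(j-i)}{2k}\right].$$
Consequently, $\psi_h$ and $\psi_{h+1}$ differ exactly on the pairs of residues with
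$$i+j\equiv2h+1\ \text{ or }\ 2h+2\pmod{2k}.\tag{7}$$

For $h<k$, let $e_h=\{h,h+1\}$. Order component $h$ along the path $Z_h-e_h$, by moving the first item of (6) to the end twice. Use the coordinates (4) for this ordering. The linear conditions defining a stress extend continuously to $x=0$. It suffices to show that they have a one-dimensional solution space there, because full row rank persists for small positive $x$.

The component $\theta^k=0$ imposes
$$c=0,\qquad\sum_j\omega_{ij}=0\quad\text{for every }i.$$
Thus $\omega$ is a circulation. Each component $h<k$ imposes that $\omega$ vanishes on $Z_h-e_h$ and is orthogonal to the sign matrix of its ordering. Moving the first item $i$ of an ordering to the end changes this inner product by $-2\sum_j\omega_{ij}=0$. The last condition is therefore $\langle\omega,\psi_h\rangle=0$.

The support of $\omega$ lies in $Z_k\cup\{e_1,\dots,e_{k-1}\}$. The pairs of residues in $Z_k$ have sum $0$ or $1$, and $e_g$ has sum $2g+1$. For $1\le h\le k-2$, the only one of these edges satisfying (7) is $e_h$. Hence $\langle\omega,\psi_h-\psi_{h+1}\rangle=0$ is equivalent to $\omega$ vanishing on $e_h$.

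What remains is a circulation on the cycle $Z_k$ together with the chord $e_{k-1}$, subject to $\langle\omega,\psi_1\rangle=0$. The circulations on this graph form a two-dimensional space. The unit circulation around $Z_k$ pairs with $\psi_1$ to give a sum of $2k+1$ signs, which is nonzero. The last condition therefore leaves exactly one dimension. ∎

### B.2 Perturbing One Item

Call $\boldsymbol\theta$ *regular* if its stresses are the multiples of one nonzero $\ell$, and every $\theta^h$ is a nondegenerate critical point of $\ell\circ T$ on $\mathbb R^n/\mathbb R\mathbf1$.

**Lemma B.2 (Generic regularity).** *A generic configuration is regular.*

*Proof.* Wherever the defining conditions have full rank, their signed maximal minors give a nonzero stress. Its entries are rational functions of the strengths.

First set $\theta^k=0$. By Lemma B.1, and because $c=0$, some entry $\omega_{ij}$ is not identically zero as a function of the other components. Permuting the items fixes $\theta^k=0$ and carries stresses to stresses. Hence no entry $\omega_{ij}$ with $i\ne j$ is identically zero. Fix the other components so that all these entries are nonzero.

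Now take $\theta^k=(0,\dots,0,t)$, with $2k$ identical items and one perturbed item. For small $t\ne0$, the stress remains unique up to scale, and all its off-diagonal entries remain nonzero. Since $\tanh''(0)=0$, the Hessian of $\ell\circ T$ at $\theta^k$ is the quadratic form
$$\xi\longmapsto\tanh''(-t)\sum_{i<n}\omega_{in}(\xi_i-\xi_n)^2.$$
This form is nondegenerate on $\mathbb R^n/\mathbb R\mathbf1$.

The Hessian determinant at component $k$ is thus a nonzero rational function of all the strengths. Permuting the components gives the same conclusion for every component. ∎

### B.3 Uniqueness of the Mixture

*Proof of Proposition 5.5.* By Lemma B.1, $K_n$ is locally identifying. By Lemmas 3.1 and B.2, every mixture in a generic fiber has a regular configuration.

Suppose that the nonidentifiable mixtures do not form a thin set. By semialgebraic selection, there is a $C^1$ map
$$M=(w,\boldsymbol\theta)\longmapsto M'=(w',\boldsymbol\eta)$$
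on a product of open balls, with $F(M')=F(M)$ and $M'\not\simeq M$. After shrinking the balls, we may assume that $\boldsymbol\theta$ and $\boldsymbol\eta$ are regular throughout.

Differentiating gives $\operatorname{im}dF(M)\subseteq\operatorname{im}dF(M')$. Both spaces have dimension $kn-1$, so they are equal. Hence $\boldsymbol\theta$ and $\boldsymbol\eta$ have the same stress $\ell$, up to scale.

Fix $\boldsymbol\theta$ and vary $w$. The stress does not depend on $w$. Each $\eta^g$ therefore moves continuously among the nondegenerate critical points of the fixed function $\ell\circ T$. Such points are isolated, so $\boldsymbol\eta$ does not depend on $w$.

The identity
$$\sum_hw_hT(\theta^h)=\sum_gw'_gT(\eta^g)$$
holds for an open set of weight vectors $w$. The affine span of the $T(\theta^h)$ is thus contained in that of the $T(\eta^g)$. Both spans have dimension $k-1$, so they coincide. We may write
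$$T(\eta^g)=\sum_h\lambda_{gh}T(\theta^h),\qquad\sum_h\lambda_{gh}=1,\tag{8}$$
where $\eta^g$ and $\lambda_{gh}$ are $C^1$ functions of $\boldsymbol\theta$.

If $\lambda_{gh}\ne0$, differentiating (8) with respect to $\theta^h$ gives
$$E(\theta^h)\subseteq E(\eta^g)+V.$$
The right side has dimension at most $(n-1)+(k-1)$. Because the sum in (5) is direct, this inclusion cannot hold for two different indices $h$. Hence exactly one coefficient in (8) is nonzero, and it equals one.

Since $T$ is injective, each $\eta^g$ equals some $\theta^h$. The $\eta^g$ are distinct by regularity, so they are a permutation of the $\theta^h$. Affine independence of the $T(\theta^h)$ then makes the corresponding weights equal. Thus $M'\simeq M$, a contradiction. ∎
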